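# A short convergence proof for bidirectional compression with a preserved central model

Claude

*Autonomous unpublished manuscript*

**Abstract.** MCM, due to Philippenko and Dieuleveut, compresses the messages between a server and its workers in both directions. Its main guarantee is that downlink compression does not affect the leading term of the convergence rate. We prove this theorem with one expansion of a square, one deterministic inequality for smooth convex functions, and Young's inequality. The proof needs neither a perturbed iterate decomposition nor a separate recursion for the variance of the local model. The algorithm, the Lyapunov function and the range of learning rates are unchanged, and the bound improves by a factor of two. The argument also covers strongly convex objectives, Rand-MCM and heterogeneous workers.

## 1 Introduction

In federated learning, $N$ workers minimize a convex function $F:\mathbb R^d\to\mathbb R$ by exchanging messages with a central server. To save bandwidth, both the gradients sent to the server (*uplink*) and the server's answer (*downlink*) can be compressed. When the server applies its own compressed answer to its model, as in Dore [LLTY20] and Artemis [PD20], the two compression levels multiply in the variance bound.

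MCM [PD21] avoids this product. The server keeps an uncompressed model $w$, and the workers evaluate gradients at an approximation $\hat w$, rebuilt from a shared memory $H$. The main convergence result is Theorem 2 of [PD21], which is Theorem 6 in the talk [Die21]. The difficulty in proving it is that the local model, the gradient and the next memory all depend on the same downlink noise.

Our proof keeps that noise fixed until the gradient has been eliminated. Only two squared distances then remain to be averaged, and the definition of a compression operator bounds both.

**Related work.** The only earlier proof of this theorem that we know is the original one, which builds on perturbed iterate analysis [MPP+16]. Later work obtains a better dependence on the compression levels with different algorithms: EF21-P + DIANA [GTR23], 2Direction [TR23] and BiCoLoR [CMR26]. Tight Lyapunov analyses exist for error feedback and EF21 [BTD25, BTD26]. The closest work to ours is [GTR23], which also handles gradients at the workers' model without assuming that this model is unbiased. There the local model and the memory coincide and the downlink operator is contractive, so its theorems do not cover MCM.

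Our tools are classical, and the Lyapunov function is that of [PD21]. Lemma 1 is the sum of two textbook inequalities [Nes04, Theorem 2.1.5]. Similar bounds for gradients at shifted points appear in [DGN14] and [KKM+20]. Following a memory contraction with Young's inequality is standard in the analysis of EF21 [RSF21]. What we add is an arrangement of these tools that removes the intermediate results (Table 1).

**Contributions.**

1. We give a short, self-contained proof of the main theorem, with better constants (Section 3.1).
2. We deduce the strongly convex guarantees. Two of the published formulas need a correction, which we supply (Section 3.2).
3. We extend the proof to worker-dependent downlink messages and to heterogeneous workers (Section 4).

*Table 1: Steps in the two proofs of the convex theorem.*

| | [PD21, Die21] | This paper |
|---|---|---|
| Structure | Two recursions, proved separately and then combined | One expansion |
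| Descent term | Split at $\hat w$, recenter by unbiasedness, bound the main part in two ways, bound a residual, return from $F(\hat w)$ to $F(w)$ | One pointwise inequality |
| Memory term | A dedicated theorem, with smoothness and its own step-size condition | Young's inequality |
| Downlink noise | Averaged in terms that contain $\nabla F(\hat w)$ | Averaged after $\nabla F(\hat w)$ has disappeared |

## 2 Problem statement

Let $w_*$ be a minimizer of $F$ and let $F_*=F(w_*)$. As in the main theorem of [PD21], the workers are homogeneous and use no uplink memory. Section 4 removes this restriction.

MCM starts from a deterministic pair $(w_0,H_{-1})$, usually with $H_{-1}=w_0$. Round $k\ge1$ maps $(w,H)=(w_{k-1},H_{k-2})$ to $(w^+,H^+)=(w_k,H_{k-1})$, through the local model $\hat w=\hat w_{k-1}$:

$$
\begin{aligned}
&\textbf{Downlink:} && \hat w=H+\mathcal C_{\rm dwn}(w-H), && H^+=H+\alpha(\hat w-H),\\
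&\textbf{Uplink:} && \tilde g=\frac1N\sum_{i=1}^N\mathcal C_{\rm up}\big(g_k^i(\hat w)\big), && w^+=w-\gamma\tilde g .
\end{aligned}\tag{1}
$$

Here $g_k^i$ is the stochastic gradient oracle of worker $i$. Each call to an oracle or a compression operator uses fresh, independent randomness.

**Assumption 1 (Compression).** For $\mathrm{dir}\in\{\mathrm{up},\mathrm{dwn}\}$ and every $x\in\mathbb R^d$, we have $\mathbb E\,\mathcal C_{\rm dir}(x)=x$ and $\mathbb E\|\mathcal C_{\rm dir}(x)-x\|^2\le\omega_{\rm dir}\|x\|^2$.

The memory rate is $\alpha=1/(8\omega_{\rm dwn})$, as in [PD21]. That paper requires $\alpha<1$ (its Remark 1), and we assume $\alpha\le1$. Remark 1 below treats smaller values of $\omega_{\rm dwn}$.

## 3 Assumptions and theoretical analysis

**Assumption 2 (Smoothness).** The gradient of $F$ is $L$-Lipschitz. In particular, $F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y$.

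**Assumption 3 (Convexity).** For some $\mu\ge0$ and all $x,y$, we have $F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\frac\mu2\|y-x\|^2$.

**Assumption 4 (Gradient noise).** With mini-batches of size $b$, we have $\mathbb E\,g_k^i(x)=\nabla F(x)$ and $\mathbb E\|g_k^i(x)-\nabla F(x)\|^2\le\sigma^2/b$ for all $x,i,k$.

**Notation.** We write

$$
\omega=\omega_{\rm dwn},\qquad r=\frac{\omega_{\rm up}}N,\qquad s^2=\frac{(1+\omega_{\rm up})\sigma^2}{Nb},\qquad c=32\gamma L\omega^2 .
$$

The Lyapunov function of [PD21] is $V_k=\mathbb E\,\mathcal V(w_k,H_{k-1})$, where

$$
\mathcal V(w,H)=\|w-w_*\|^2+c\|w-H\|^2 .
$$

Its maximal learning rate $\gamma_{\max}$ is the smallest of

$$
\gamma^{\rm up}_{\max}=\frac1{2L(1+r)},\qquad
\gamma^{\rm dwn}_{\max}=\frac1{8L\omega},\qquad
\gamma^{\Upsilon}_{\max}=\frac1{8\sqrt2\,L\omega\sqrt{8\omega+r}} .
$$

### 3.1 Convergence of MCM: convex case

**Theorem 1.** *Let Assumptions 1 to 4 hold with $\mu=0$, and let $0<\gamma\le\gamma_{\max}$. For every $k\ge1$,*

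$$
2\gamma\,\mathbb E[F(w_{k-1})-F_*]\le V_{k-1}-V_k+\gamma^2(1+c)s^2, \tag{2}
$$

*and the average $\bar w_k=\frac1k\sum_{j=0}^{k-1}w_j$ satisfies*

$$
\mathbb E[F(\bar w_k)-F_*]\le\frac{V_0}{2\gamma k}+\frac{\gamma(1+c)s^2}{2}. \tag{3}
$$

*If $\sigma=0$, this bound is $O(1/k)$. If $\sigma>0$ and $R=\|w_0-w_*\|>0$, take $K$ large enough that $\gamma=R/(s\sqrt K)\le\gamma_{\max}$. With this step size,*

$$
\mathbb E[F(\bar w_K)-F_*]\le\sqrt{\frac{R^2(1+\omega_{\rm up})\sigma^2}{NbK}}+\frac{16L\omega^2\big(R^2+\|w_0-H_{-1}\|^2\big)}{K}. \tag{4}
$$

In the proof of (2), the properties of $F$ enter only through the following inequality.

**Lemma 1.** *For all $w,\hat w\in\mathbb R^d$, with $p=\nabla F(\hat w)$,*

$$
\langle p,w-w_*\rangle\ge F(w)-F_*+\frac{\|p\|^2}{2L}-\frac L2\|\hat w-w\|^2 .
$$

*Proof.* Let $z=w_*+p/L$. Smoothness at $\hat w$, convexity, and smoothness at $w_*$ give, in this order,

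$$
F(w)-\frac L2\|\hat w-w\|^2+\langle p,z-w\rangle\le F(\hat w)+\langle p,z-\hat w\rangle\le F(z)\le F_*+\frac{\|p\|^2}{2L}.
$$

Substitute $\langle p,z-w\rangle=\|p\|^2/L-\langle p,w-w_*\rangle$. ∎

*Proof of Theorem 1.* Fix the state $(w,H)$ at the start of a round. Write $\mathbb E_{\rm dwn}$ for the expectation over the downlink message, and $\mathbb E_{\rm up}$ for the expectation over the uplink given that message.

**Uplink.** Under $\mathbb E_{\rm up}$, the vectors $\hat w$, $H^+$ and $p=\nabla F(\hat w)$ are constants. The $N$ uplink messages are independent. Each has mean $p$ and second moment at most $(1+\omega_{\rm up})(\|p\|^2+\sigma^2/b)$. Hence

$$
\mathbb E_{\rm up}\,\tilde g=p,\qquad \mathbb E_{\rm up}\|\tilde g\|^2\le(1+r)\|p\|^2+s^2. \tag{5}
$$

Expanding the quadratic $\mathcal V(w-\gamma\tilde g,H^+)$ gives

$$
\mathbb E_{\rm up}\mathcal V(w^+,H^+)=\mathcal V(w,H^+)-2\gamma\langle p,w-w_*\rangle-2\gamma c\langle p,w-H^+\rangle+\gamma^2(1+c)\,\mathbb E_{\rm up}\|\tilde g\|^2. \tag{6}
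$$

Bound the first inner product by Lemma 1 and the last term by (5). For the second inner product, use Young's inequality:

$$
-2\gamma\langle p,w-H^+\rangle\le\alpha\|w-H^+\|^2+\frac{\gamma^2}{\alpha}\|p\|^2 .
$$

The total coefficient of $\|p\|^2$ is then $\frac\gamma L(\tau-1)$, where, since $1\le1/\alpha=8\omega$,

$$
\tau:=\gamma L(1+r)+c\gamma L\Big(1+r+\frac1\alpha\Big)\le\gamma L(1+r)+64\gamma^2L^2\omega^2(8\omega+r)\le\frac12+\frac12 . \tag{7}
$$

The last step uses $\gamma\le\gamma_{\max}^{\rm up}$ and $\gamma\le\gamma_{\max}^\Upsilon$. So the gradient drops out:

$$
\mathbb E_{\rm up}\mathcal V(w^+,H^+)\le\|w-w_*\|^2-2\gamma\big(F(w)-F_*\big)+\gamma^2(1+c)s^2+\underbrace{\gamma L\|\hat w-w\|^2+c(1+\alpha)\|w-H^+\|^2}_{T}.
$$

**Downlink.** Only $T$ depends on the downlink message. The compression error $\hat w-w$ is centered, and $w-H^+=(1-\alpha)(w-H)-\alpha(\hat w-w)$. By Assumption 1,

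$$
\mathbb E_{\rm dwn}\|\hat w-w\|^2\le\omega\|w-H\|^2,\qquad
\mathbb E_{\rm dwn}\|w-H^+\|^2\le\big((1-\alpha)^2+\alpha^2\omega\big)\|w-H\|^2. \tag{8}
$$

We have $\gamma L\omega=c\alpha/4$ and $(1+\alpha)\alpha^2\omega\le\alpha/4$. Thus $\mathbb E_{\rm dwn}T\le qc\|w-H\|^2$, where

$$
q:=(1+\alpha)(1-\alpha)^2+\frac\alpha2\le1-\frac\alpha2 .
$$

Altogether,

$$
\mathbb E_{\rm dwn}\mathbb E_{\rm up}\mathcal V(w^+,H^+)\le\|w-w_*\|^2+qc\|w-H\|^2-2\gamma\big(F(w)-F_*\big)+\gamma^2(1+c)s^2. \tag{9}
$$

Taking full expectations and using $q\le1$ shows that every $V_k$ is finite and proves (2). Summing (2) and using convexity gives (3). Substituting the step size gives (4). ∎

**Comparison to the original statement.** Let $\Phi(\gamma)=(1+\omega_{\rm up})(1+64\gamma L\omega^2)$, so that $\sigma^2\Phi(\gamma)/(Nb)=(1+2c)s^2$. Theorem 2 of [PD21] states that, for $\gamma\le\gamma_{\max}$,

$$
\gamma\,\mathbb E[F(w_{k-1})-F_*]\le V_{k-1}-V_k+\frac{\gamma^2\sigma^2\Phi(\gamma)}{Nb},\qquad
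\mathbb E[F(\bar w_k)-F_*]\le\frac{V_0}{\gamma k}+\frac{\gamma\sigma^2\Phi(\gamma)}{Nb}.
$$

It also states the noiseless rate $O(1/k)$, and (4) with a leading factor $2$ and a remainder $O(1/K)$. Theorem 1 implies each of these claims.

**Remark 1 (Weak downlink compression).** If $\omega_{\rm dwn}<1/8$, the formula $1/(8\omega_{\rm dwn})$ exceeds $1$, and some cap on $\alpha$ is necessary. For example, take identity operators, exact gradients, $F(x)=x^2/2$ and $w_0=H_{-1}=1$. Then

$$
w_k-H_{k-1}=\gamma\,\frac{(1-\alpha)^k-(1-\gamma)^k}{\alpha-\gamma},
$$

so $V_k$ is unbounded when $\alpha>2$.

Capping $\alpha$ at $1$ costs nothing in the rate. Assumption 1 still holds with $\omega=1/8$, and for this value $\gamma_{\max}=\gamma_{\max}^{\rm up}$ and $c\le1/4$. With $H_{-1}=w_0$, the bound (3) is then at most $R^2/(2\gamma k)+\frac58\gamma s^2$. This is below the bound of [PD21] for every $\omega_{\rm dwn}$.

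### 3.2 Convergence of MCM: strongly convex case

**Theorem 2.** *Let Assumptions 1 to 4 hold with $\mu>0$, and let $0<\gamma\le\gamma_{\max}$.*

*(a) For all $k\ge1$, we have $V_k\le(1-\gamma\mu)V_{k-1}+\gamma^2(1+c)s^2$. In particular, if $\sigma=0$ and $\gamma=\gamma_{\max}$, then $\mathbb E\|w_k-w_*\|^2\le(1-\gamma_{\max}\mu)^kV_0$.*

*(b) The inequality*

$$
V_k\le(1-\gamma m)V_{k-1}-\gamma\,\mathbb E[F(\hat w_{k-1})-F_*]+\gamma^2(1+c)s^2 \tag{10}
$$

*holds with $m=\mu/2$. If $\gamma\le\gamma_{\max}/2$, it holds with $m=\mu$.*

*(c) Let $H_{-1}=w_0$ and $a=4/(\mu\gamma_{\max})$, and use the step $\gamma_k=2/(\mu(k+a))$ in round $k$. Set $\lambda_k=k+a-1$ and $\bar w_K=\sum_{k=1}^K\lambda_kw_{k-1}/\sum_{k=1}^K\lambda_k$. Then*

$$
\mathbb E[F(\bar w_K)-F_*]\le\frac{\mu a^2\|w_0-w_*\|^2}{K^2}+\frac{4s^2}{\mu K}\left(1+\frac{64L\omega^2}{\mu K}\ln\Big(1+\frac Ka\Big)\right).
$$

*Proof.* We use three facts: $\mu\le L$, $F(w)-F_*\ge\frac\mu2\|w-w_*\|^2$, and $\gamma_{\max}L\le\min\{1/2,\ \alpha^{3/2}/\sqrt2\}$.

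(a) By (9), it suffices to show that $1-q=\frac\alpha2+\alpha^2(1-\alpha)$ is at least $\gamma_{\max}L$. If $\alpha\ge3/4$, then $1-q\ge\frac\alpha2+\frac{1-\alpha}2=\frac12$. Otherwise, $1-q\ge\frac\alpha2+\frac{\alpha^2}4\ge\alpha^{3/2}/\sqrt2$.

(b) Smoothness, unbiasedness and (8) give $\gamma\,\mathbb E_{\rm dwn}F(\hat w)\le\gamma F(w)+\frac{c\alpha}8\|w-H\|^2$. Therefore

$$
2\gamma\big(F(w)-F_*\big)\ge\frac{\gamma\mu}2\|w-w_*\|^2+\gamma\,\mathbb E_{\rm dwn}[F(\hat w)-F_*]-\frac{c\alpha}8\|w-H\|^2 .
$$

Insert this in (9). The coefficient of $c\|w-H\|^2$ becomes at most $1-3\alpha/8$. In both cases of the statement, $\gamma m\le\gamma_{\max}L/2\le3\alpha/8$. This proves (10) for $m=\mu/2$.

For $m=\mu$, take $z=w_*$ in the proof of Lemma 1 and use strong convexity in the middle step. This gives the lemma with $\frac\mu2\|\hat w-w_*\|^2$ in place of $\|p\|^2/(2L)$. Use the average of the two versions in (6). When $\gamma\le\gamma_{\max}/2$, (7) gives $\tau\le1/2$, so the gradient still drops out. The right side of (9) then gains the term

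$$
-\frac{\gamma\mu}2\,\mathbb E_{\rm dwn}\|\hat w-w_*\|^2\le-\frac{\gamma\mu}2\|w-w_*\|^2,
$$

which supplies the missing contraction.

(c) Let $c_k=32\gamma_kL\omega^2$ and $U_k=\mathbb E\|w_k-w_*\|^2+c_{k+1}\mathbb E\|w_k-H_{k-1}\|^2$. Part (b) was proved for one round from an arbitrary state, so it applies to round $k$ with $\gamma_k\le\gamma_{\max}/2$. Moreover, $c_{k+1}\le c_k$, $\mathbb EF(\hat w_{k-1})\ge\mathbb EF(w_{k-1})$ and $1-\gamma_k\mu=\lambda_{k-1}/\lambda_{k+1}$. Multiplying (10) by $\lambda_k/\gamma_k$ therefore gives

$$
\lambda_k\,\mathbb E[F(w_{k-1})-F_*]\le\frac\mu2\big(\lambda_{k-1}\lambda_kU_{k-1}-\lambda_k\lambda_{k+1}U_k\big)+\frac{2(1+c_k)s^2}{\mu}.
$$

Sum over $1\le k\le K$ and use convexity. The result follows from $\lambda_0\lambda_1\le a^2$, $\sum_k\lambda_k\ge K^2/2$ and $\sum_kc_k\le\frac{64L\omega^2}\mu\ln(1+K/a)$. ∎

**Comparison to the original statement.** Part (a) gives exactly the linear rate of [PD21, Theorem 1], which is Theorem 7 in [Die21]. Parts (b) and (c) differ from that theorem in two places where it cannot hold as printed.

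First, it states (10) with $m=\mu$ for all $\gamma\le\gamma_{\max}$. For a counterexample, take $d=N=1$, $F(x)=x^2/2$, $\sigma=0$, $\omega=1$ and $w_0=H_{-1}=1$. Let $\mathcal C_{\rm up}(x)$ equal $64x$ with probability $1/64$ and $0$ otherwise, so that $\omega_{\rm up}=63$. At $\gamma=\gamma_{\max}=1/128$ we have $c=1/4$, and

$$
V_1=1-2\gamma+64\gamma^2(1+c)=1-\tfrac{11}8\gamma>1-\tfrac32\gamma=(1-\gamma\mu)V_0-\gamma\big(F(\hat w_0)-F_*\big).
$$

Second, its bound for decaying steps has the initial term $\frac{\mu+1/\gamma_{\max}}{4\mu K^2}\|w_0-w_*\|^2$, which is unchanged when $F$ is multiplied by a constant. That bound therefore fails at $K=1$ for $F(x)=Lx^2/2$ with $L$ large. Part (c) corrects this term and shifts the schedule so that every step is admissible. The leading term $4s^2/(\mu K)$ is the same.

## 4 Extension to Rand-MCM and heterogeneous workers

### 4.1 Worker-dependent downlink messages

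Give worker $i$ its own memory and local model:

$$
\hat w^i=H^i+\mathcal C_{{\rm dwn},i}(w-H^i),\qquad H^{i,+}=H^i+\alpha(\hat w^i-H^i).
$$

Each operator satisfies Assumption 1, and their joint law within a round is arbitrary. Independent operators give Rand-MCM, and operators shared within groups give Rand-MCM-G.

**Theorem 3.** *Theorems 1 and 2 hold for this algorithm, with $\|w-H\|^2$ and $F(\hat w)$ replaced by their averages over the workers.*

*Proof.* Let $\mathbb E_{\rm up}$ condition on all downlink messages. Put $p_i=\nabla F(\hat w^i)$, $p=\frac1N\sum_ip_i$ and $P=\frac1N\sum_i\|p_i\|^2\ge\|p\|^2$. Then (5) holds with $P$ in place of $\|p\|^2$, and (6) holds with its second inner product averaged over $i$.

Apply Lemma 1 to each pair $(w,\hat w^i)$ and Young's inequality to each $\langle p,w-H^{i,+}\rangle$, then average over $i$. After bounding $\|p\|^2$ by $P$, the coefficient of $P$ is $\frac\gamma L(\tau-1)\le0$. Every remaining estimate involves one worker at a time and can be averaged in the same way. ∎

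### 4.2 Heterogeneous workers

Now let $F=\frac1N\sum_iF_i$, where each $F_i$ is convex and $L$-smooth, and let worker $i$ satisfy Assumption 4 for $F_i$. Keep the downlink of Section 4.1. MCM then uses the uplink memories of [MGTR19], started from deterministic vectors $h_0^i$:

$$
\delta^i=\mathcal C_{\rm up}\big(g_k^i(\hat w^i)-h^i\big),\qquad
\tilde g=\frac1N\sum_i(h^i+\delta^i),\qquad h^{i,+}=h^i+\beta\delta^i .
$$

Take $\beta=1/(2(1+\omega_{\rm up}))$, and define

$$
\Xi_k=\frac1N\sum_i\|h_k^i-\nabla F_i(w_*)\|^2,\qquad W_k=V_k+\frac{2r}{\beta}\gamma^2(1+c)\,\mathbb E\,\Xi_k .
$$

**Theorem 4.** *For $0<\gamma\le\gamma_{\max}/2$, inequalities (2) and (3) hold with $W_k$ in place of $V_k$ and $2s^2$ in place of $s^2$.*

*Proof.* Subtract $\nabla F_i(w_*)$ from $g_k^i$ and $h^i$, and subtract the corresponding linear function from $F_i$. This changes neither $F$ nor the models, so we may assume $\nabla F_i(w_*)=0$. Lemma 1 then applies to each $F_i$.

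Put $p_i=\nabla F_i(\hat w^i)$, $P=\frac1N\sum_i\|p_i\|^2$ and $Q=\frac1N\sum_i\|p_i-h^i\|^2$. As in (5), $\mathbb E_{\rm up}\|\tilde g\|^2\le P+rQ+s^2$. Next, expand $\|h^i+\beta\delta^i\|^2$ and use $2\langle h^i,p_i-h^i\rangle=\|p_i\|^2-\|h^i\|^2-\|p_i-h^i\|^2$. This is the usual computation for uplink memories [MGTR19], and it gives

$$
\mathbb E_{\rm up}\Xi^+\le(1-\beta)\Xi+\beta P-\frac\beta2Q+\frac{\beta\sigma^2}{2b}.
$$

Since $r\sigma^2/b\le s^2$, the two bounds combine into

$$
\mathbb E_{\rm up}\Big[\|\tilde g\|^2+\frac{2r}\beta(\Xi^+-\Xi)\Big]\le(1+2r)P+2s^2 .
$$

Use this in place of the second-moment bound in the proof of Theorem 3. Replacing $r$ by $2r$ at most doubles $\tau$, which was at most $1/2$. The rest of the proof is unchanged. ∎

## 5 Conclusion and open directions

The main theorem on MCM follows from a single expansion, provided the gradient is eliminated before the downlink noise is averaged. The proof of Theorem 1 uses the downlink only through the two bounds (8), so it applies to any downlink scheme that satisfies them, biased or not.

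We have not treated the non-convex theorem of [PD21], nor its refinement for Rand-MCM on quadratic functions. That refinement exploits independence between the workers' downlink messages, which a pointwise bound discards. It would be interesting to recover this gain with a similarly short argument.
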